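# The Exact Cost of Monitoring, Training and Deployment under Hidden Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a provider can maintain a machine learning (ML) model when concept changes are not announced, so that one budget must pay both for noticing a change and for learning the new concept. We consider a $d$-dimensional Gaussian learning task whose parameter jumps by unknown amounts at the times of a renewal process. The provider buys samples whenever it likes, at average rate $B$, and deploys models at a limited rate. We determine the minimax client-side loss over all causal sampling, estimation and deployment rules, with its exact leading constant as $B\to\infty$. The answer is the value of a control problem with a training term and a monitoring term. For fixed $d$ and Poisson changes at unit rate it is $(2+o(1))\log\log B/B$, whereas sampling at a fixed rate incurs loss at least of order $\log B/B$. Hiding the changes is asymptotically free if and only if $d/\log\log B\to\infty$. When this ratio tends to zero, the effect of aging is reversed: under an increasing hazard rate, the optimal allocation grows with the age of the concept instead of being front-loaded.

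**Keywords:** Concept Drift, Resource Allocation, Drift Detection, Dynamic Sampling, Minimax Risk, Optimal Control

## 1 Introduction

A deployed ML model stays useful only while its provider keeps up with the data. When the distribution shifts, the provider must notice the shift, retrain, and send a new model to its clients. Labels and compute can be bought on demand, so the provider also decides when to spend its budget.

Beytur, Vikalo, Chan and de Veciana [6] showed that this timing depends on how concepts age. If concept durations have Decreasing Mean Residual Life (DMRL), it is optimal to train at full speed after each change and then stop. Their framework takes a learning curve as given and leaves the change times to an external detector. Yet detection consumes the same labeled data as training. A provider that stops buying data cannot tell when its concept has ended.

We consider a provider that learns about the world only through the samples it pays for. For the Gaussian location task, we find the best loss that any algorithm can achieve over the whole cycle of monitoring, retraining and deployment. The result identifies exactly when an idealized detector is harmless, and what the optimal allocation is otherwise.

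### 1.1 Related Works

Cost-aware retraining rules have been developed in [12, 14]. Our starting point is [6], from which we take the renewal model, the two budgets, and the notions of static and randomized schedules. That work optimizes training and deployment separately, over static policies, with observed changes.

When samples arrive at a fixed rate, each change has a logarithmic cost. This is known in universal coding [13] and, for tracking a mean under squared loss, from Gafni, Iyengar and Zeevi [8].

Controlling the sampling rate speeds up the detection of a single change, as shown by Assaf [2], Assaf and Ritov [4], and Assaf et al. [3]. We borrow their idea of settling a suspicion by sampling intensively at once. Yakir [15] allows an unknown post-change mean and obtains optimality up to a term that is sublogarithmic in the inverse false-alarm level. Banerjee and Veeravalli [5] treat on-off sampling for families with a least favorable member. The cost we find is itself sublogarithmic, and arises because jumps of many sizes compete for one budget. To our knowledge, neither its order nor its constant was known, even for $d=1$ and Poisson changes.

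Several other ingredients have precedents. The square-root-hazard rule is due to Keller [10], for noiseless inspections. Iterated logarithms appear in sequential testing [7] and in offline change-point testing, where Liu, Gao and Samworth [11] use chi-square tests on a geometric grid of windows. Our lower bound must also cover policies that adapt their sampling to the noise. For this we use a Fourier square function estimate of the kind familiar in ergodic theory [9].

### 1.2 Contributions

Our main contributions are:

1. We determine the minimax loss under sample and deployment budgets up to a factor $1+o(1)$. The result covers general duration distributions and dimensions from $1$ to a power of $B$ (Theorem 3.3).

2. We prove a sharp lower bound on the cost of an unannounced change that holds for every adaptive sampling rule (Lemma 3.6). An explicit policy attains it.

3. We show that the same drift distribution forces opposite allocations on the two sides of $d\asymp\log\log B$ (Theorem 4.1). We also show that fixed allocation is worse than elastic allocation by an unbounded factor throughout this range of dimensions (Corollary 4.3).

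Section 2 describes the model. Section 3 states the main theorem and its two halves. Section 4 draws the consequences for resource allocation, and Section 5 concludes. All proofs are in Appendix A.

## 2 A Framework for Resource Allocation under Hidden Concept Drift

Concept $i\ge0$ is active on $[T_i,T_{i+1})$, where $T_0=0$. The durations $Y_i=T_{i+1}-T_i$ are i.i.d. copies of $Y$, with density $f$, distribution function $F$, survival function $\bar F$, hazard rate $h=f/\bar F$ and mean $\mu$. Let $y_*=\sup\{t:\bar F(t)>0\}$.

Concept $i$ has a parameter $\theta_i\in\mathbb R^d$. A sample bought while it is active equals $\theta_i$ plus independent standard Gaussian noise. A model $w\in\mathbb R^d$ incurs loss $\|w-\theta_i\|^2$ per unit time. A sample is equivalent to one noisy gradient of this loss, and averaging $x$ samples gives the learning curve $d/x$.

A *policy* has a private random seed. At time $0$, and after every sample, it uses the seed and the samples seen so far to choose the time of its next purchase, which may be the current instant. It also chooses the times and contents of any deployments before that purchase. Clients use the most recently deployed model $w(t)$, which is initially $0$.

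For a cumulative quantity $\Sigma(t)$, define the worst-case long-run rate

$$\langle\Sigma\rangle=\limsup_{m\to\infty}\ \sup_{(\theta_i)}\ \frac{\mathbb E[\Sigma(T_m)]}{m\mu}.$$

A policy is *feasible* if $\langle\text{samples}\rangle\le B$ and $\langle\text{deployments}\rangle\le r$. The minimax loss is

$$R^*(B)=\inf_{\text{feasible policies}}\langle\text{client-side loss}\rangle. \tag{1}$$

We make the following assumptions, and let $B\to\infty$ with $F,r,a,b$ fixed.

- The density $f$ is continuous almost everywhere, and $\mathbb E[Y^{1+\kappa}+Y^{-\kappa}]<\infty$ for some $\kappa\in(0,1]$. This includes all exponential, gamma, Weibull, lognormal and finite-mean Pareto laws.
- The supremum is over deterministic sequences with $\|\theta_i\|\le1$ and $\|\theta_{i+1}-\theta_i\|\ge B^{-a}$.
- The dimension $d=d(B)$ is at most $B^b$, where $a,b>0$ and $2a+b<1$. Jumps may therefore come within any small power of $B$ of the statistical resolution $\sqrt{d/B}$.
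- The deployment budget exceeds one per concept: $r>1/\mu$.
- Resources are fully elastic, so there is no limit on the peak sampling rate.
- The provider knows these quantities, but observes neither $T_i$ nor $\theta_i$.

Two questions follow. What is $R^*(B)$, and which policy attains it (Section 3)? How does the need to monitor alter the optimal allocation (Section 4)?

## 3 Optimizing Monitoring, Training and Deployment under Hidden Concept Drift

Although (1) ranges over all causal policies, its solution is described by schedules that depend only on the age of a concept.

**Definition 3.1 (Static plan).** A *plan* consists of a nondecreasing right-continuous profile $x:[0,\infty)\to[0,\infty]$ and deployment offsets $0=\delta_0\le\delta_1\le\cdots\le\infty$. A random plan $\Pi$ is *feasible* if

$$\mathbb E\int x\,dF\le\mu,\qquad \mathbb E\sum_{k\ge0}\bar F(\delta_k)\le r\mu. \tag{2}$$

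Here $Bx(t)$ represents the number of samples bought by age $t$, so $x(0)$ is an initial batch. We write $x'$ for the almost-everywhere derivative of $x$, and $\delta(t)=\sup\{\delta_k:\delta_k\le t\}$.

**The price of monitoring.** Let $L=\log\log B$ and $\Gamma(y)=\frac12\big(y-d\log(1+y/d)\big)$. Define $\psi>0$ by $\Gamma(\psi)=L$, and put $D=d+\psi$. Thus $d+\psi$ is the Chernoff threshold of a $\chi^2_d$ test at level $1/\log B$, and

$$\max\{2L,\,2\sqrt{dL}\}\le\psi\le2L+2\sqrt{dL}. \tag{3}$$

**The control problem.** For $p,q\ge0$, let

$$\mathcal C_{p,q}(\Pi)=\frac1\mu\,\mathbb E\int_0^{y_*}\left[\frac{p}{x(\delta(t))}+\frac{q\,h(t)}{x'(t)}\right]\bar F(t)\,dt,\qquad V(p,q)=\inf_{\Pi\text{ feasible}}\mathcal C_{p,q}(\Pi). \tag{4}$$

A fraction with zero numerator is read as zero. The first term is the client-side objective of [6] for the curve $p/x$, now optimized jointly over training and deployment. The second term is the cost of monitoring.

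Call a random plan *regular* if both inequalities in (2) are strict and the following hold for some constant $A$: the values $x(0)$ and $x'(t)$ lie in $[1/A,A]$, the profile is differentiable with $A$-Lipschitz derivative, and at most $A$ offsets are finite.

**Lemma 3.2 (Regular plans suffice).** *The infimum in (4) may be restricted to regular plans. The function $V$ is homogeneous of degree one, and is continuous and positive on the segment $p+q=1$.*

The proof is a smoothing argument, given in Appendix A.2. We can now state the main result.

**Theorem 3.3 (Exact minimax loss).** *As $B\to\infty$,*

$$R^*(B)=(1+o(1))\,\frac{V(d,\psi)}{B}.$$

*In particular, $R^*(B)$ has order $(d+\log\log B)/B$.*

The theorem follows from Propositions 3.5 and 3.7 below. The deduction is in Appendix A.5.

### 3.1 A Policy That Attains the Limit

Suppose samples arrive at rate $Bx'$. A test with threshold $d+\psi$ notices a jump of squared size $v$ after about $\psi/v$ samples. The loss in the meantime is $\psi/(Bx')$ whatever the value of $v$, which explains the second term of (4).

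Such tests raise many false alarms, but an elastic provider can check each alarm before acting on it. There are $O(\log B)$ scales of jump size. A false-alarm probability slightly below $1/\log B$ therefore makes the checks asymptotically free.

To make this precise, fix a regular plan $\Pi$ and $\alpha\in(0,1/2)$. Set

$$\eta=1-2a-b,\qquad \nu=\kappa\eta/10,\qquad u=\psi+\alpha D,\qquad \rho^2=DB^{\nu-1},\qquad v_0=DB^{2\nu-1}.$$

Let $\mathcal W$ be the set of integers $\lceil(1+\alpha)^j\rceil$, $j\ge0$, that are at most $4u/v_0$.

**Definition 3.4 (Alarm-and-verify policy).** The policy runs in epochs, the first of which starts at time $0$.

1. *Restart.* To start an epoch, draw a fresh plan from $\Pi$ and buy a batch of $\lceil Bx(0)\rceil$ samples. The *anchor* $z$ is their mean, projected onto the unit ball.
2. *Stream.* Buy the $k$-th stream sample at the epoch age $t$ for which $B(x(t)-x(0))=k$.
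3. *Deploy.* At each offset $\delta_k$, average the batch and stream samples of the epoch. Deploy the projection of this average onto $\{w:\|w\|\le1,\ \|w-z\|\le\rho\}$.
4. *Alarm.* For each $n\in\mathcal W$, after every $\lceil\alpha n\rceil$-th stream sample, compute the mean $\bar Z$ of the last $n$ stream samples, if the epoch has that many. Raise an alarm if $n\|\bar Z-z\|^2>d+u$.
5. *Verify.* On an alarm, immediately buy $k_1n$ samples, where $k_1=\lceil108/\alpha\rceil$. If their mean is farther than $\frac12\sqrt{u/n}$ from $z$, buy $k_2n$ more, where $k_2=\lceil\log^2B\rceil$. If this second mean is also that far from $z$, discard any other alarms and restart.

**Proposition 3.5 (Performance of the policy).** *For large $B$, the alarm-and-verify policy is feasible and its loss is at most*

$$\frac{\mathcal C_{d,\psi}(\Pi)+(C_\Pi\,\alpha+o(1))D}{B},$$

*where $C_\Pi$ does not depend on $\alpha$ or $B$.*

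The proof splits each concept at its first restart. It also controls the rare short concepts that the policy misses. Details are in Appendix A.3.

### 3.2 A Matching Lower Bound

If the jump were known, dynamic sampling would detect it at a bounded cost [2, 4]. The hard instance must therefore hide the size of the jump.

Put $\epsilon=L^{-1/4}$ and $\ell=B^{-\eta/2}$. Let $\mathcal S$ be the set of powers of two in $[\psi B^{a/2},\psi B^a]$, so that $K=|\mathcal S|$ has order $\log B$. Define the random jump

$$\Delta=\sqrt{(1-\epsilon)\psi/n}\;U+\zeta. \tag{5}$$

Here $n$ is uniform on $\mathcal S$, $U$ is uniform on the unit sphere, and $\zeta$ is $N(0,\mathbf I/(B\ell))$ conditioned on $\|\zeta\|\le B^{-a}$. The three are independent.

**Lemma 3.6 (Cost of an unannounced change).** *Fix $J=(t_1,t_2]$ and $t_3>t_2$. Under $\mathbb P_0$, let all samples have mean $0$. Under $\mathbb P_s$, for $s\in J$, let the mean change from $0$ to $\Delta$ at time $s$. Consider any policy that, under $\mathbb P_0$, buys finitely many samples by time $t_3$, of which $N_J$ are bought in $J$. Then*

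$$\int_J\mathbb E_s\!\int_s^{s+\ell}\!\|w(t)-\Delta\|^2dt\,ds\ \ge\ \frac\psi B\left[(1-o(1))\,\mathbb E_0\frac{|J|^2}{N_J/B+2\epsilon|J|}-o(1)\right]-o(1)\,\mathbb E_0\!\int_{t_1}^{t_3}\!\|w(t)\|^2dt.$$

*The $o(1)$ terms are uniform over policies.*

To beat this bound at scale $n$, a policy must speed up while it collects $n$ suspicious samples. Its mean spacing over those samples then differs from its mean spacing over the preceding $n$. For any sequence of spacings, however, these differences are square summable over dyadic $n$. A typical scale gets only a share $1/K$ of the total. The likelihood ratio of the change is typically much smaller than $K$, so this share is too small to help. The complete proof is in Appendix A.4.

We turn (5) into a prior by setting

$$\theta_0=0,\qquad\theta_{i+1}=\theta_i\,\mathbf 1\{\|\theta_i\|\le1/2\}+\Delta_{i+1}, \tag{6}$$

with independent copies $\Delta_i$ of $\Delta$. Given a policy, choose $i$ uniformly from $\{1,\dots,m_B\}$, with $m_B$ sufficiently large. The *frozen run* is the run in which concept $i$ never ends. Let $BX_B(t)$ be the number of samples bought in the frozen run at ages $[0,t]$ of that concept. We call $X_B$ the *sampling profile* of the policy.

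**Proposition 3.7 (Limits of feasible policies).** *Suppose that, along a sequence of budgets, $(d,\psi)/D\to(p,q)$ and feasible policies have losses $R_B=O(D/B)$. Then, along a subsequence, $X_B$ converges in distribution to the profile of a feasible random plan $\Pi$, and*

$$\liminf BR_B/D\ge\mathcal C_{p,q}(\Pi).$$

Convergence of profiles means convergence at the continuity points of the limit in $(0,\infty)$. The proof, in Appendix A.5, adds the loss just after a change to the estimation loss over the rest of the concept.

## 4 Aging and Elasticity under Hidden Concept Drift

The two ends of the segment $p+q=1$ can be solved explicitly. Recall that $Y$ is DMRL if $\mathbb E[Y-t\mid Y>t]$ is nonincreasing in $t$.

**Theorem 4.1 (Reversal of the optimal allocation).**

*(i) If $d/\log\log B\to\infty$ and $Y$ is DMRL, then $R^*(B)\sim d/(\mu B)$. The optimal profile is the single initial batch $x^*\equiv\mu$.*

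*(ii) If $d/\log\log B\to0$, then for every admissible $Y$,*

$$R^*(B)\sim\frac{2\log\log B}{B}\left(\frac1\mu\int_0^\infty\sqrt{f\bar F}\right)^2,$$

*and the optimal profile is*

$$x^*(t)=\frac{\mu\int_0^t\sqrt h}{\int_0^\infty\sqrt{f\bar F}}.$$

*In both cases, every sequence of feasible policies with loss $(1+o(1))R^*(B)$ satisfies $X_B(t)\to x^*(t)$ in probability for $0<t<y_*$.*

An increasing hazard rate implies DMRL. For such drift, a high-dimensional provider must spend almost everything at the start of a concept. A low-dimensional provider must spend at an increasing rate, with only a vanishing share in the initial batch. For Weibull durations with shape $2$, for example, that rate grows like $\sqrt t$.

In case (ii), the Cauchy–Schwarz inequality bounds the squared factor by $1/\mu$, with equality only for exponential $Y$. Poisson drift is thus the unique hardest drift with a given mean.

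The next result tells us when detection can be left out of the model.

**Corollary 4.2 (Value of an ideal detector).** *Let $R^{\rm obs}(B)$ be the minimax loss when every change is announced as it occurs. Then $R^*(B)/R^{\rm obs}(B)\to1$ if and only if $d/\log\log B\to\infty$. The ratio diverges if $d/\log\log B\to0$.*

Finally, we compare with the fixed allocation that serves as the baseline in [6].

**Corollary 4.3 (Suboptimality of fixed allocation).** *A policy that buys its samples at the times $k/B$, $k\ge0$, has loss at least $c\,d\log B/B$ for large $B$, however often it deploys. Here $c>0$ depends only on $F,a,b$. This exceeds $R^*(B)$ by a factor of order at least $\log B/\log\log B$.*

These three results are proved in Appendix A.6.

## 5 Conclusion

We have determined the minimax loss of monitoring, retraining and deployment for a Gaussian task under renewal drift. Hidden changes add one term to the allocation problem, equal to $\psi$ times the hazard rate divided by the sampling rate. This term is negligible in high dimension. In low dimension it dominates and reverses the effect of aging. The results are first-order asymptotics and do not quantify the error at a given budget. Limits on the peak rate, unknown duration distributions and non-Gaussian tasks remain open.

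## A Technical Appendices

### A.1 Preliminary Estimates

Throughout, $B$ is large. The lower bounds in (3) follow from $\Gamma(y)\le\min\{y/2,\,y^2/(4d)\}$. The upper bound follows from $\log(1+2s+2s^2)\le2s$ at $s=\sqrt{L/d}$. Consequently,

$$2L\le D=O(B^b),\qquad D/\psi^2\le1/L.$$

The function $\Gamma$ is convex with $\Gamma(0)=0$. Chernoff's bound therefore gives, for $c\ge1$ and $y\ge0$,

$$\mathbb P(\chi_d^2\ge d+c\psi)\le e^{-\Gamma(c\psi)}\le(\log B)^{-c},\qquad\mathbb P(\chi_d^2\ge y)\le e^{d-y/4}. \tag{7}$$

The $\chi^2_d$ density at $d+y$ equals its value at $d$ times $\frac d{d+y}e^{-\Gamma(y)}$. By Stirling's formula, its value at $d$ is at least a constant times $d^{-1/2}$. Integrate over the interval of length $\sqrt d$ starting at $y=(1-\epsilon/2)\psi$. On this interval, (3) gives $y\le(1-\epsilon/4)\psi$ and $d/(d+y)\ge1/(5L)$. Hence, for an absolute constant $C$,

$$\mathbb P\big(\chi^2_d\ge d+(1-\epsilon/2)\psi\big)\ge1/Q,\qquad Q=CL(\log B)^{1-\epsilon/4}. \tag{8}$$

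Note that $Q/K=O(Le^{-L^{3/4}/4})=o(\epsilon^2)$.

We also use that the squared norm of an $N(\vartheta,\mathbf I)$ vector has mean $d+\|\vartheta\|^2$ and variance $2d+4\|\vartheta\|^2$.

### A.2 Proof of Lemma 3.2

Take a feasible random plan. By (2), almost surely, for every $t<y_*$ the value $x(t)$ is finite and only finitely many offsets precede $t$.

Fix $\beta\in(0,1)$ and a smooth probability density $\varphi$ supported in $[0,1]$. For an integer $m\ge1$, use the profile

$$x_m(t)=\beta(1+t)+\int m\varphi(ms)\min\{x((t-s)^+),m\}\,ds$$

and the offsets $0,\ \delta_1+1/m,\dots,\delta_m+1/m$. This plan has the required bounds for a constant $A$ depending on $m$ and $\beta$. It makes no more deployments than the original, and $x_m(t)\le x(t)+\beta(1+t)$.

At each point of $(0,y_*)$ where $x$ is differentiable, $x_m'\to x'+\beta$. If $t<y_*$ is not an offset, then for large $m$ the value of $x_m$ at the last new offset before $t$ is at least $x(\delta(t))$. The new integrands in (4) are bounded by $(p\bar F+qf)/\beta$. By the reverse Fatou lemma, the limit superior of the new costs is at most the original cost.

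Divide $x_m$ by $1+\beta(1+\mu)/\mu$ to restore feasibility. Then, with probability $\beta$, substitute the plan $x(t)=\mu(1+t)/(2+2\mu)$ with the single offset $0$. Both constraints become strict, because $r\mu>1$. Letting $m\to\infty$ and then $\beta\to0$ proves the first claim.

Thus $V$ is a nonnegative infimum of finite linear functions. It is homogeneous, concave and upper semicontinuous, and hence continuous on the closed segment. Moreover,

$$V(p,q)\ge pV(1,0)+qV(0,1). \tag{9}$$

Feasibility gives $\mathbb Ex(t)\le\mu/\bar F(t)$, so Jensen's inequality gives $V(1,0)\ge\mu^{-2}\int\bar F^2>0$. Finally, $\int x\,dF=\int\bar F\,dx\ge\int x'\bar F$, where the measure $dx$ includes the atom $x(0)$. By Cauchy–Schwarz, every feasible plan of finite cost $\mathcal C_{0,1}$ satisfies

$$\left(\int\sqrt{f\bar F}\right)^2\le\mathbb E\int\frac f{x'}\;\cdot\;\mathbb E\int x'\bar F\le\mu^2\,\mathcal C_{0,1}(\Pi). \tag{10}$$

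Hence $V(0,1)>0$ as well. ∎

### A.3 Proof of Proposition 3.5

All estimates are uniform in the concept index and the parameter sequence. Implied constants may depend on $\Pi$ and $\alpha$. A quantity is *negligible* if it is $O(B^{-c})$ for every $c$. We will use

$$\rho^2=o(v_0),\quad v_0=o(B^{-2a}),\quad |\mathcal W|=O(\log B),\quad\max\mathcal W\le8B^{1-2\nu},\quad \ell+F(\ell)=O(B^{-5\nu}).$$

The last estimate is Markov's inequality for $Y^{-\kappa}$. Successive stream samples are between $1/(AB)$ and $A/B$ apart, even across restarts.

**Step 1: an accurate anchor is rarely abandoned.** Let $\theta$ be the active parameter. By (7), a new anchor satisfies $\|z-\theta\|\le\rho$ except with negligible probability. Suppose it does, and that the concept has not changed since the restart. Then $n\|z-\theta\|^2=o(D)$ for all $n\in\mathcal W$.

An alarm requires a $\chi_d^2$ variable to exceed $d+u-o(D)\ge d+(1+\alpha/2)\psi$. Each test therefore raises an alarm with probability at most $(\log B)^{-1-\alpha/2}$.

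A verification stage with $kn$ samples passes only if its noise has norm at least $\frac13\sqrt{u/n}$. This has probability

$$\mathbb P(\chi^2_d\ge ku/9)\le e^{D-k\alpha D/36}. \tag{11}$$

The bound is at most $(\log B)^{-4}$ for $k=k_1$, and is negligible for $k=k_2$.

By epoch age $t$ there are at most $ABt/(\alpha n)$ tests with window $n$. The expected number of verification samples by that age is thus at most

$$\sum_{n\in\mathcal W}\frac{ABt}{\alpha n}(\log B)^{-1-\alpha/2}\big(k_1n+(\log B)^{-4}k_2n\big)=o(B)\,t. \tag{12}$$

Let $\mathcal B_i$ be the event that the first restart in concept $i$ gives an anchor farther than $\rho$ from $\theta_i$, or is followed by another restart in that concept. A concept contains $O(B\log B)$ tests in expectation, so $\mathbb P(\mathcal B_i)$ is negligible.

The loss, samples and deployments of concept $i$ are always bounded by $(1+Y_i)$ times a polynomial in $B$. Since $\mathbb EY^{1+\kappa}<\infty$, Hölder's inequality shows that their contributions on $\mathcal B_i$ are negligible.

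**Step 2: an inaccurate anchor is soon replaced.** For $i\ge1$, condition on the history at $T_i$, and let $v_i=\|z-\theta_i\|^2\le4$ for the anchor then in force. Let concept $i$ run forever. Denote by $S_i$ the age of its first restart, and by $H_i$ the number of stream samples bought in the concept up to that restart. Both are independent of $Y_i$, and $S_i\le AH_i/B$. Set $S_0=0$.

Suppose $v_i\ge v_0$. Since $u/v_i\to\infty$, some $n\in\mathcal W$ satisfies

$$(1+\alpha)u\le nv_i\le(1+\alpha)^3u.$$

On a window of $n$ post-change samples, the test statistic has mean at least $d+u+\alpha u$ and variance $O(D)$. By Chebyshev's inequality, it raises an alarm with probability $1-o(1)$. A verification stage then fails only if its noise has norm at least $\frac12\sqrt{u/n}$, which has probability $o(1)$ by (11).

Every block of $n+\lceil\alpha n\rceil$ stream samples contains a complete tested window, and disjoint blocks give independent trials. Therefore

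$$v_i\,\mathbb EH_i\le(1+o(1))(1+\alpha)^4u. \tag{13}$$

Moreover, the probability of needing more than $\lceil\log B\rceil$ blocks is negligible. If $v_i\ge B^{-2a}/4$, that many blocks take time $O(B^{-\eta}\log B)\le\ell$. In this case $\mathbb P(S_i>\ell)$ is negligible.

**Step 3: most concepts are tracked.** Call concept $i$ *tracked* if $S_i\le\ell<Y_i$ and $\mathcal B_i$ does not occur. If $i=0$ or $v_i\ge B^{-2a}/4$, Steps 1 and 2 show that it is tracked except with probability $O(B^{-5\nu})$. Its final anchor is then within $\rho$ of $\theta_i$.

If instead $v_i<B^{-2a}/4$, then outside $\mathcal B_i$ the final anchor is within $B^{-a}/2$ of $\theta_i$, whether or not a restart occurs.

In both cases, the separation of consecutive parameters gives $v_{i+1}\ge B^{-2a}/4$ except with probability $O(B^{-5\nu})$. It follows that, for every $i$,

$$\mathbb P(\text{concept $i$ is not tracked})=O(B^{-5\nu}). \tag{14}$$

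**Step 4: the period after the first restart.** This period lasts at most $Y_i$. Its plan and noise may be drawn in advance, independently of $Y_i$. Outside $\mathcal B_i$, the projection in the deployment rule can only reduce the error. An average formed at epoch age $t$ contains at least $Bx(t)-1$ samples.

Using (12), the expected loss, samples and deployments in this period are at most

$$\frac{(1+o(1))d}{B}\,\mathbb E\int\frac{\bar F(t)}{x(\delta(t))}dt,\qquad B\,\mathbb E\int x\,dF+o(B),\qquad\mathbb E\sum_k\bar F(\delta_k)+o(1), \tag{15}$$

respectively.

**Step 5: the period before the first restart.** By (14), this period has expected length at most $\ell+\mu\,\mathbb P(S_i>\ell)=O(B^{-5\nu})$. Even if every test leads to both verification stages, a period of length $s$ uses $O((Bs+B^{1-2\nu})\log^3B)$ samples. The expected number of samples is thus $o(B)$.

Suppose that concept $i-1$ is tracked and $S_i\le\ell$. Throughout the period, the epoch age is then within $\ell$ of $Y_{i-1}$. The plan in force is the one drawn in advance for concept $i-1$, which is independent of $Y_{i-1}$. A deployment requires $Y_{i-1}$ to be within $\ell$ of one of at most $A$ offsets. This has probability $o(1)$, because $F$ is uniformly continuous. In all cases the period has at most $A$ deployments, so their expected number is $o(1)$.

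The loss rate in this period is at most $(\sqrt{v_i}+\rho)^2$. Given the history at $T_i$, the expected loss is therefore at most $4\mu v_0$ if $v_i<v_0$, and is $O(D/B)$ otherwise, by (13). Histories in which concept $i-1$ is not tracked contribute $O(B^{-5\nu}v_0)=o(D/B)$.

If concept $i-1$ is tracked, then $v_i\ge B^{-2a}/4$, and the event $S_i>\ell$ contributes a negligible amount. On its complement, the Lipschitz bound on $x'$ gives

$$S_i\le\frac{(1+o(1))H_i}{Bx'(Y_{i-1})}.$$

By (13), the expected loss before the first restart is at most

$$\frac{(1+o(1))(1+\alpha)^4u}{B}\;\mathbb E\int\frac f{x'}+o(D/B).$$

Add these bounds to (15) and divide by $\mu$. Feasibility follows because the inequalities (2) are strict. The loss bound follows from $u=\psi+\alpha D$ and $\mathbb E\int f/x'\le A$. ∎

### A.4 Proof of Lemma 3.6

**Step 1: spacings.** Add dummy purchases at the times $t_1+k|J|/\lceil\epsilon B|J|\rceil$, $k\ge1$, and let the policy ignore their values. Write $s_1\le s_2\le\cdots$ for all purchase times after $s_0=t_1$, and $Z_1,Z_2,\dots$ for the samples.

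Let $\mathcal F_m$ be generated by the seed and all samples up to $Z_m$, including those bought by time $t_1$. Then $s_m$ is $\mathcal F_{m-1}$-measurable. So is the path of $w$ before time $s_m$.

Define $\gamma_m=\min\{s_m,t_2\}-\min\{s_{m-1},t_2\}$ for $m\ge1$, and $\gamma_m=0$ for $m\le0$. This sequence vanishes for $m>N_J+\lceil\epsilon B|J|\rceil$, and

$$\sum_m\gamma_m=|J|,\qquad\|\gamma\|_2^2\le\frac{|J|}{\epsilon B}. \tag{16}$$

For $n\in\mathcal S$, define the forward and backward averages

$$\gamma^{\pm}_{m,n}=\frac1n\sum_{l=1}^n\gamma_{m\pm l}.$$

Both $\gamma_m$ and $\gamma^-_{m,n}$ are $\mathcal F_{m-1}$-measurable.

**Step 2: change of measure.** Let $W_{m,n}=n^{-1/2}(Z_m+\dots+Z_{m+n-1})$. Let $\Lambda_{m,n}$ be the likelihood ratio of these $n$ samples when their mean is drawn from (5) at scale $n$, against mean zero.

The law of $\Delta$ given $n$ is spherically symmetric. Hence $\Lambda_{m,n}$ is a positive mixture of functions $\cosh(c\|W_{m,n}\|)$, and is nondecreasing in $\|W_{m,n}\|$. It has mean one under $\mathbb P_0$. By (8), we conclude that $\Lambda_{m,n}\le Q$ on the event

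$$G_{m,n}=\{\|W_{m,n}\|^2\le d+(1-\epsilon/2)\psi\}.$$

At scale $n$ we have $n\|\Delta\|^2=(1-\epsilon+O(B^{-a/2}))\psi$. By Chebyshev's inequality, samples with mean $\Delta$ violate $G_{m,n}$ with probability $O(D/(\epsilon\psi)^2)=o(1)$. Thus $\lambda_{m,n}=\Lambda_{m,n}\mathbf 1_{G_{m,n}}$ satisfies

$$\mathbb E_0[\lambda_{m,n}\mid\mathcal F_{m-1}]=1-o(1),\qquad\mathbb E_0[\lambda_{m,n}^2\mid\mathcal F_{m-1}]\le Q. \tag{17}$$

Fix $s\in J$ and the scale $n$. On the event $\{s_{m-1}<s\le s_m\}\in\mathcal F_{m-1}$, the first affected sample is $Z_m$. Since $n=O(B^{a+b})=o(\epsilon B\ell)$, the dummy purchases ensure that

$$n\gamma^+_{m,n}\le s_{m+n}-s\le\frac{n+1}{\epsilon B}\le\ell.$$

Use the inequality $\|w-\Delta\|^2\ge(1-\epsilon)\|\Delta\|^2-\|w\|^2/\epsilon$ on $[s,s_{m+n})$. It shows that the loss on $[s,s+\ell]$ is at least

$$\mathbf 1_{G_{m,n}}\left[(1-o(1))\,\psi\,\gamma^+_{m,n}-\frac1\epsilon\int_s^{s_{m+n}}\|w(t)\|^2dt\right].$$

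This expression is $\mathcal F_{m+n-1}$-measurable. On that $\sigma$-field, restricted to $\{s_{m-1}<s\le s_m\}$, the density of $\mathbb P_s(\,\cdot\mid n)$ with respect to $\mathbb P_0$ is $\Lambda_{m,n}$.

Sum over $m$, integrate over $s\in J$, and average over $n$. The left side of the lemma is then at least

$$(1-o(1))\,\psi\,\Xi-\frac{Q\ell}\epsilon\,\mathbb E_0\int_{t_1}^{t_3}\|w(t)\|^2dt,\qquad\Xi=\frac1K\sum_{n\in\mathcal S}\sum_m\mathbb E_0[\gamma_m\gamma^+_{m,n}\lambda_{m,n}]. \tag{18}$$

Here $Q\ell/\epsilon=o(1)$. It remains to bound $\Xi$ from below.

**Step 3: a square function estimate.** We claim that every finitely supported sequence $\gamma$ satisfies

$$\sum_{n\in\mathcal S}\|\gamma^+_{\cdot,n}-\gamma^-_{\cdot,n}\|_2^2\le C\|\gamma\|_2^2,\qquad\sum_{n\in\mathcal S}\big|\langle\gamma-\gamma^-_{\cdot,n},\,\gamma^-_{\cdot,n}\rangle\big|\le C\|\gamma\|_2^2, \tag{19}$$

for an absolute constant $C$.

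The two averages have Fourier multipliers $\phi_n(\omega)=n^{-1}\sum_{l=1}^ne^{\mathrm il\omega}$ and $\overline{\phi_n(\omega)}$. For $0<|\omega|\le\pi$,

$$|\phi_n|\le\min\{1,\pi/(n|\omega|)\},\qquad|1-\phi_n|\le\min\{2,n|\omega|\}.$$

Both $|\phi_n-\overline{\phi_n}|$ and $|\phi_n|\,|1-\phi_n|$ are therefore at most $2\pi\min\{n|\omega|,1/(n|\omega|)\}$. The sum of this minimum over powers of two is at most $4$, and so is the sum of its square. Parseval's identity gives (19).

**Step 4: replacing future spacings by past spacings.** By Cauchy–Schwarz, (16), (17) and the first bound in (19),

$$\frac1K\sum_{n,m}\mathbb E_0\big[\gamma_m\lambda_{m,n}\,|\gamma^+_{m,n}-\gamma^-_{m,n}|\big]\le\big(Q\,\mathbb E_0\|\gamma\|_2^2\big)^{1/2}\Big(\frac CK\,\mathbb E_0\|\gamma\|_2^2\Big)^{1/2}\le\sqrt{\frac{CQ}K}\,\frac{|J|}{\epsilon B}=o(1/B).$$

We may thus replace $\gamma^+$ by $\gamma^-$ in $\Xi$. The product $\gamma_m\gamma^-_{m,n}$ is nonnegative and $\mathcal F_{m-1}$-measurable, so (17) removes the likelihood ratio. The second bound in (19) then gives

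$$\Xi\ge\frac{1-o(1)}K\sum_n\mathbb E_0\langle\gamma,\gamma^-_{\cdot,n}\rangle-o(1/B)\ge\frac{1-o(1)}K\sum_n\mathbb E_0\|\gamma^-_{\cdot,n}\|_2^2-o(1/B).$$

The sequence $\gamma^-_{\cdot,n}$ sums to $|J|$. It has at most $N_J+\lceil\epsilon B|J|\rceil+n\le N_J+2\epsilon B|J|$ nonzero terms. Hence

$$\|\gamma^-_{\cdot,n}\|_2^2\ge\frac{|J|^2}{N_J+2\epsilon B|J|}.$$

Substitution into (18) proves the lemma. ∎

### A.5 Proofs of Proposition 3.7 and Theorem 3.3

**Step 1: reduction to one concept.** We have $B^{-a}\le\|\Delta\|\le2B^{-a/4}$, so every sequence generated by (6) is admissible. At most a fraction $4B^{-a/4}$ of the indices have $\|\theta_i\|>1/2$.

For the uniformly chosen index $i$, let $\mathcal L_1$ be the expected loss of concept $i$ after age $\ell$. Let $\mathcal L_2$ be the expected loss of concept $i+1$ up to age $\ell$. These periods are disjoint as $i$ varies. Let $\delta^B_0\le\delta^B_1\le\cdots$ be the deployment ages in the frozen run, with value $\infty$ for deployments that do not occur.

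The duration $Y_i$ is independent of the frozen run, and the actual run agrees with it before age $Y_i$. A prior average is at most a supremum. Taking $m_B$ sufficiently large therefore ensures that

$$\mathcal L_1+\mathcal L_2\le\mu R_B+o(1/B),\qquad\mathbb E\int X_B\,dF\le\mu+o(1),\qquad\mathbb E\sum_k\bar F(\delta^B_k)\le r\mu+o(1). \tag{20}$$

**Step 2: an estimation bound.** Let $w$ be a model chosen in the frozen run after $N$ samples of concept $i$, where $N$ is a stopping time. We claim that, for every $y\ge0$,

$$\mathbb P\big(N<\infty,\ (B\ell+N)\|w-\theta_i\|^2\le y\big)\le\mathbb P(\chi_d^2\le y)+\ell. \tag{21}$$

Condition on $i$, $T_i$, the seed, the earlier history, $\theta_{i-1}$, and the variables $n,U$ of $\Delta_i$. Only $\zeta$ remains unknown. By Markov's inequality, removing the restriction $\|\zeta\|\le B^{-a}$ changes probabilities by at most $dB^{2a}/(B\ell)\le\ell$.

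The prior is then Gaussian. The event $\{N=m\}$ is determined by the first $m$ samples, so on this event the posterior is Gaussian with covariance $\mathbf I/(B\ell+m)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [1]. This proves (21).

**Step 3: passage to the limit.** Let $w_k$ be the model deployed at age $\delta_k^B$, and let $w_{-1}$ be the model inherited at $T_i$. Put $\xi_k^B=B\|w_k-\theta_i\|^2/d$, with value $\infty$ if the deployment does not occur.

By Helly's theorem, profiles form a compact metrizable space. So do sequences in $[0,\infty]$. After passing to a subsequence and applying the Skorokhod representation, we may assume that, almost surely,

$$X_B\to x,\qquad\delta_k^B\to\delta_k,\qquad\xi^B_k\to\xi_k\quad\text{for all }k,$$

where $x(0)=x(0+)$. Fatou's lemma and (20) give both constraints in (2).

**Step 4: the training term.** If $p=0$, replace the limiting offsets by the single offset $0$. This preserves feasibility, and (22) below is then trivial.

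Suppose $p>0$. Then $d\to\infty$, so $\chi_d^2/d\to1$ in probability. By (21), for each $k\ge0$ and $\beta\in(0,1)$,

$$\mathbb P\left(\delta_k^B<\infty,\ \xi^B_k<\frac{1-\beta}{\ell+X_B(\delta^B_k)}\right)\to0.$$

When $\delta_k<y_*$, right continuity gives $\limsup X_B(\delta_k^B)\le x(\delta_k)$. Hence $\xi_k\ge1/x(\delta_k)$ almost surely on that event. The same argument with $N=0$ gives $\xi_{-1}=\infty$.

Let $t<y_*$ differ from all limiting offsets. Only finitely many of them precede $t$. The index of the model in use at age $t$ is therefore eventually a constant $k(t)\ge-1$. Fatou's lemma yields

$$\liminf B\mathcal L_1/d\ge\mathbb E\int_0^{y_*}\bar F(t)\,\xi_{k(t)}\,dt.$$

The left side is finite and $\xi_{-1}=\infty$, so $\delta_0=0$ almost surely. The limit is thus a feasible random plan, and

$$\liminf\frac{B\mathcal L_1}D\ge\mathbb E\int_0^{y_*}\frac{p\,\bar F(t)}{x(\delta(t))}\,dt. \tag{22}$$

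**Step 5: the monitoring term.** Take finitely many disjoint intervals $J=(t_1,t_2]$ with closures in $(0,y_*)$. For each, choose $t_3\in(t_2,y_*)$.

Condition on $i$, $\theta_i$ and the history at $T_i$. Measure time from $T_i$, and subtract $\theta_i$ from all samples and models. The frozen run then has law $\mathbb P_0$. If $\|\theta_i\|\le1/2$, $Y_i=s$ and $Y_{i+1}>\ell$, the actual run has law $\mathbb P_s$ up to time $s+\ell$.

We may therefore apply Lemma 3.6 to each $J$, with weight $\bar F(\ell)\inf_Jf$, and average over the conditioning. Two errors arise.

- The expected loss of the frozen run on $[t_1,t_3]$ is at most $\mathcal L_1/\bar F(t_3)=O(D/B)$. The last term of the lemma thus contributes $o(D/B)$.
- The fraction in the lemma is at most $|J|/(2\epsilon)$. Omitting the indices with $\|\theta_i\|>1/2$ changes its mean by $O(B^{-a/4}/\epsilon)=o(1)$.

Since $\bar F(\ell)\to1$ and $\limsup N_J/B\le x(t_2)-x(t_1-)$, Fatou's lemma gives

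$$\liminf\frac{B\mathcal L_2}D\ge\mathbb E\sum_J\frac{q\,(\inf_Jf)\,|J|^2}{x(t_2)-x(t_1-)}.$$

Now use all dyadic intervals of length $2^{-m}$ with closures in $(0,\min\{y_*,m\})$, and let $m\to\infty$. For almost every $t<y_*$, the density $f$ is continuous at $t$ and $x$ is differentiable at $t$. Along the intervals containing such a point, $\inf_Jf\to f(t)$ and $(x(t_2)-x(t_1-))/|J|\to x'(t)$. One more application of Fatou's lemma gives

$$\liminf\frac{B\mathcal L_2}D\ge\mathbb E\int_0^{y_*}\frac{q\,f(t)}{x'(t)}\,dt.$$

Together with (20) and (22), this proves Proposition 3.7. ∎

**Proof of Theorem 3.3.** By Proposition 3.5, $BR^*(B)/D$ is bounded. Consider any sequence of budgets along which it converges and $(d,\psi)/D\to(p,q)$.

Apply Proposition 3.5, let $\alpha\to0$, and minimize over regular plans. By Lemma 3.2, the limit is at most $V(p,q)$. Proposition 3.7, applied to policies with loss $R^*(B)+o(1/B)$, shows that the limit is at least $V(p,q)$.

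By Lemma 3.2, we also have $V(d,\psi)/D\to V(p,q)>0$. Every subsequential limit of $BR^*(B)/V(d,\psi)$ is therefore $1$. ∎

### A.6 Proofs of the Results in Section 4

By (3), we have $(d,\psi)/D\to(1,0)$ exactly when $d/L\to\infty$. If $d/L\to0$, then $(d,\psi)/D\to(0,1)$ and $D\sim2L$.

**Proof of Theorem 4.1.** For (i), let $Y_e$ have density $\bar F/\mu$, and take $Y_e$ and $Y$ independent of the plan. The DMRL property gives $\int_t^\infty\bar F\le\mu\bar F(t)$, so $Y_e$ is stochastically smaller than $Y$. Hence

$$\mathcal C_{1,0}(\Pi)\ge\mathbb E\frac1{x(Y_e)}\ge\frac1{\mathbb Ex(Y_e)}\ge\frac1{\mathbb Ex(Y)}\ge\frac1\mu.$$

The profile $x\equiv\mu$ with one deployment attains equality. By strict convexity, equality forces $x=\mu$ on $[0,y_*)$ almost surely.

For (ii), the stated profile with one deployment is feasible and attains equality in (10). Conversely, equality in the second step of (10) requires the budget to be exhausted and $dx$ to be absolutely continuous on $[0,y_*)$, with no atom at $0$. Equality in the first step requires $x'$ to be a deterministic multiple of $\sqrt h$. The optimal profile is thus unique.

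The loss formulas now follow from Theorem 3.3 and the continuity of $V$. For asymptotically optimal policies, Proposition 3.7 shows that every subsequence of $X_B$ has a further subsequence converging to an optimal profile. That profile equals $x^*$ on $[0,y_*)$. Since $x^*$ is deterministic and continuous there, convergence in probability follows. ∎

**Proof of Corollary 4.2.** Pass to a subsequence on which $(d,\psi)/D\to(p,q)$. Buying $\lfloor B\mu\rfloor$ samples at each announcement and deploying their mean gives $R^{\rm obs}\le d/\lfloor B\mu\rfloor$. If $p=0$, this is $o(D/B)$, so the ratio diverges.

Suppose $p>0$. Steps 1–4 of Appendix A.5 remain valid with announcements, because they already condition on $T_i$. They give $\liminf BR^{\rm obs}/D\ge V(p,0)$. Following a regular plan from each announcement, without tests and deploying plain averages, gives the matching upper bound. The ratio therefore tends to $V(p,q)/V(p,0)$. By (9) and $V(0,1)>0$, this equals $1$ exactly when $q=0$. ∎

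**Proof of Corollary 4.3.** Use the prior (6). By age $t$, the frozen run has at most $Bt+1$ samples of its concept. Chernoff's bound gives $\mathbb P(\chi_d^2\le d/4)\le(e^{3/4}/4)^{d/2}<3/4$. By (21), for large $B$ the expected loss rate at age $t$ is at least $d/(20(B\ell+Bt+1))$.

Fix $t_0\in(0,y_*)$. The long-run loss is at least

$$\frac{\bar F(t_0)}{20\mu}\int_0^{t_0}\frac{d}{B\ell+Bt+1}\,dt=(1+o(1))\,\frac{\eta\,\bar F(t_0)}{40\mu}\cdot\frac{d\log B}{B}.$$

The comparison with $R^*(B)$ follows from Theorem 3.3 and $d/(d+L)\ge1/(1+L)$. ∎
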